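# Collapse of Reweighted Wake-Sleep at Vanishing Step Sizes: A Smooth Example and a Tight Particle Bound for One-Dimensional Gaussian Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wake phase of Reweighted Wake-Sleep (RWS) fits an encoder to particles proposed by that same encoder. McNamara, Loper and Regier (2024) conjectured that this circularity causes the encoder to concentrate its mass. We study the conjecture for one latent variable with a standard normal prior, a Gaussian encoder, and natural-gradient updates with Robbins–Monro step sizes. We construct one bounded, infinitely differentiable likelihood such that, for every number of particles $K\ge2$, the encoder converges with positive probability to a point mass at the only zero of the posterior density. For any prescribed $K$, this probability can be made arbitrarily close to one when training starts at the optimal encoder and takes small steps. In contrast, collapse cannot occur at a point where the likelihood is continuous and positive. Finally, for measurable likelihoods whose values differ by a factor of at most $\kappa$, order $\kappa/(\log\kappa)^{3/2}$ particles are necessary and sufficient to rule out collapse.

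## 1 INTRODUCTION

Minimizers of the forward Kullback–Leibler (KL) divergence tend to cover the mass of the posterior. Reweighted Wake-Sleep (Bornschein and Bengio, 2015) targets this divergence using self-normalized importance sampling (SNIS), with the encoder as the proposal. Yet its encoders are sometimes highly concentrated (Le et al., 2019).

McNamara et al. (2024) attribute this behavior to a "circular pathology." They introduce SMC-Wake, which avoids the circularity by running sequential Monte Carlo (SMC) samplers from the prior. Their theoretical evidence for the pathology is that a surrogate objective is unbounded below. As they point out, RWS does not minimize that surrogate. Their analysis therefore leaves open whether the bias of the actual updates can produce a point mass, and whether more particles would prevent it.

We answer both questions for one-dimensional Gaussian encoders trained by natural gradient with vanishing step sizes (Section 2). Collapse is impossible wherever the likelihood is continuous and positive, although the surrogate diverges there too. It does occur at a zero of a smooth likelihood, for every $K\ge2$, and it persists under common transformations of the weights (Section 3). For likelihoods bounded above and below, we determine up to constant factors how many particles exclude it (Section 4).

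## 2 BACKGROUND

### 2.1 Wake-phase training with a Gaussian encoder

Fix an observation $x$. The prior on $z\in\mathbb R$ is the standard normal density $\varphi$. The likelihood $L(z)=p(x\mid z)$ is bounded, measurable and positive almost everywhere. Any such function is proportional to the likelihood of a binary observation. We write $\gamma\propto\varphi L$ for the posterior.

Given the encoder $q=\mathcal N(\mu,\sigma^2)$, the wake phase draws $K\ge2$ particles $z_i=\mu+\sigma\epsilon_i$, where the $\epsilon_i$ are independent standard normals. It computes

$$
r_i=\frac{\gamma(z_i)}{q(z_i)},\qquad w_i=\frac{r_i}{\sum_j r_j},\qquad B=\sum_i w_i\epsilon_i,\qquad V=\sum_i w_i\epsilon_i^2 .
$$

In the parameters $(\mu,\log\sigma)$, the wake-phase direction $\sum_iw_i\nabla\log q(z_i)$ is $(B/\sigma,\,V-1)$ and the Fisher information is $\mathrm{diag}(\sigma^{-2},2)$. The natural-gradient update is therefore

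$$
\mu_{t+1}=\mu_t+\eta_t\sigma_tB_t,\qquad \log\sigma_{t+1}=\log\sigma_t+\tfrac{\eta_t}{2}(V_t-1). \tag{1}
$$

Throughout, a *schedule* is a deterministic sequence $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. The encoder *collapses to* $z_0\in\mathbb R$ if $(\mu_t,\sigma_t)\to(z_0,0)$. We write $b=\mathbb EB$ and $v=\mathbb EV$, both functions of $(\mu,\sigma)$. On average, $\log\sigma$ decreases exactly when $v<1$.

### 2.2 The surrogate objective

The surrogate of McNamara et al. (2024) is $-\mathbb E\sum_iw_i\log q(z_i)$. Here it equals $\log\sigma+v/2$ plus a constant. Since $v\le K$, it tends to $-\infty$ as $\sigma\to0$, for every posterior and at every location.

## 3 MASS CONCENTRATION ON A SMOOTH POSTERIOR

### 3.1 Where collapse cannot occur

If the posterior is nearly flat on the scale of the encoder, then $r_i$ is nearly proportional to $e^{\epsilon_i^2/2}$. Outlying particles receive the most weight, so the encoder widens.

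**Proposition 1.** *For any initialization and schedule, the probability that (1) collapses to a point at which $L$ is continuous and positive is zero.*

The proof is in Appendix A. Divergence of the surrogate thus does not imply collapse. If the likelihood is continuous, the only candidates for a limit are its zeros.

### 3.2 An example for every number of particles

A zero of the likelihood can in fact attract the encoder.

**Proposition 2.** *Fix $K_0\ge2$. There is a bounded, even, $C^\infty$ likelihood that vanishes only at $0$, whose posterior has mean $0$ and variance $1$, and for which the following hold.*

*(a) For every $K\ge2$, every initialization and every schedule, (1) collapses to $0$ with positive probability.*

*(b) Let $K\le K_0$, and initialize at the forward KL minimizer $\mathcal N(0,1)$. With probability at least $1-C_K\sum_t\eta_t^2$,*

$$
|\mu_t|\le\frac{\sigma_t}2\quad\text{and}\quad\sigma_t\le2\exp\Big(-\frac1{40}\sum_{k<t}\eta_k\Big)\qquad\text{for all }t .
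$$

*The constant $C_K$ depends only on $K$.*

The proof is in Appendix B. The guarantee in (b) improves as the steps shrink, because the cause is bias. Indeed, $b=0$ and $v\le19/20$ whenever $\mu=0$ and $\sigma\le2$, so the noiseless flow of the ordinary wake-phase gradient collapses too. Since $\gamma$ is bounded, the forward and reverse KL divergences both tend to infinity.

Near the origin, the likelihood alternates rapidly between two *tracks*, one far above the other. Each track rises steeply toward the origin, but the share of the line occupied by the upper track slowly shrinks. When that share reaches zero, the lower track becomes the upper one and a much lower track appears beneath it.

SNIS gives almost all its weight to the particle nearest the origin on the highest track that was hit. The encoder responds to the rise along each track and barely notices the thinning. It keeps moving inward while the likelihood around it falls to zero.

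SMC-Wake has no such difficulty. With its all-particle pooled estimator, a fixed temperature schedule and one new sampler per step, the same natural-gradient method converges almost surely to $\mathcal N(0,1)$ on this example (Appendix B).

### 3.3 Transformed weights and other encoders

One might try to repair RWS by flattening its weights. A *reweighting rule* is a measurable map from $(r_1,\dots,r_K)$ to a probability vector, used in place of $w$. Suppose the weight of the $k$th largest $r_i$ tends to a limit $\omega_k$ whenever $\min_{i\ne j}|\log r_i-\log r_j|\to\infty$. We then call $\omega$ the *rank limit* of the rule.

**Proposition 3.** *For the same likelihood, Proposition 2(a) holds for every reweighting rule whose rank limit satisfies $\omega_1\ge\dots\ge\omega_K$ and $\omega_1>\omega_K$.*

The proof is in Appendix B. The result covers raising the weights to a fixed positive power and clipping the largest $k<K$ weights (Koblents and Míguez, 2015). It also covers truncating at $\sqrt K$ times the mean weight (Ionides, 2008). Each transformation is followed by normalization.

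The irregularity can also be moved from the posterior to the encoder. Take any posterior with a positive continuous density on $\mathbb R$, such as a Gaussian. Let $\mathcal T$ be the increasing map that transports the $\gamma$ of Proposition 2 to it, and let the encoder be the law of $\mathcal T(\mu+\sigma\epsilon)$. A fixed bijection preserves density ratios and scores, so $(\mu_t,\sigma_t)$ has the same law as before. Proposition 1 therefore does not extend to general transformed Gaussian encoders.

## 4 THE NUMBER OF PARTICLES THAT PREVENTS COLLAPSE

No finite $K$ protects against all bounded likelihoods. We now bound the likelihood from below as well. Let $\mathcal L_\kappa$ be the class of positive measurable likelihoods with $\sup L\le\kappa\inf L$.

**Proposition 4.** *There are absolute constants $0<c_0<C_0$ such that the following hold for all $K\ge2$ and $\kappa\ge1$.*

*(a) If $\kappa\ge C_0K(\log K)^{3/2}$, some $L\in\mathcal L_\kappa$ makes (1) collapse with positive probability, for every initialization and schedule.*

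*(b) If $\kappa\le c_0K(\log K)^{3/2}$, collapse has probability zero for every $L\in\mathcal L_\kappa$, every initialization and every schedule.*

Parts (a) and (b) are proved in Appendices C and D. Together they show that the least $K$ excluding collapse on $\mathcal L_\kappa$ is

$$
\Theta\big(\kappa/(\log\kappa)^{3/2}\big)\qquad\text{as }\kappa\to\infty .
$$

The exponent has a simple source. The particles reach about $\sqrt{\log K}$ standard deviations from the mean. The floor of the likelihood therefore contributes order $K(\log K)^{3/2}$ to the unnormalized second moment. A single particle near the mean can offset this only if its likelihood exceeds the floor by that factor. The example in (a) is discontinuous at the point of collapse, as Proposition 1 requires.

## 5 RELATED WORK

Le et al. (2019) reported a failure of wake-phase training with few particles and proposed defensive sampling. McNamara et al. (2024), the closest earlier work, observed mass concentration with many particles and proved the surrogate result of Section 2.2. Geffner and Domke (2021) found empirically that SNIS gradients are biased toward reverse KL minimizers in high dimension. Our mechanism is different, since the reverse KL diverges in Proposition 2.

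Agapiou et al. (2017) and Chatterjee and Diaconis (2018) quantify the sample size needed for a fixed proposal. Beh et al. (2025) do so for high-dimensional covariance estimation. Tadić and Doucet (2017) and Akyildiz and Míguez (2021) control the effect of SNIS bias on adaptation under compactness or boundedness assumptions. Proposition 4 concerns trajectories that leave every compact parameter set.

The limiting updates in our proofs are rank-based natural-gradient steps of the kind studied by Ollivier et al. (2017). The tracks borrow the idea of nontransitive dice (Steinhaus and Trybuła, 1959): a chain of favorable comparisons need not make progress. They also resemble the endlessly rising tones of Shepard (1964).

## 6 DISCUSSION

In our setting, self-normalization bias alone can turn an optimal encoder into a point mass at the least likely latent value. In the worst case, preventing this with more particles costs nearly the full dynamic range of the likelihood. Both facts support the decision of McNamara et al. (2024) to change the proposal.

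Our likelihoods are deliberately oscillatory, and we do not claim that they explain any particular experiment. The constants in Proposition 4 are far from optimal, and part (b) excludes collapse without guaranteeing accuracy. We have not treated defensive mixture proposals or the threshold in higher dimensions.

## A CRITERIA FOR COLLAPSE

Below, $C$ is an absolute constant and $C_K$ depends only on $K$. Both may change from line to line.

Write $v_t=v(\mu_t,\sigma_t)$ and $N_t=\frac12\sum_{k<t}\eta_k(V_k-v_k)$. Since $0\le V\le\sum_i\epsilon_i^2$, this martingale satisfies $\mathbb EN_t^2\le C_K\sum_k\eta_k^2$ and converges almost surely. Put $\bar\sigma_t=\sigma_te^{N_\infty-N_t}$. Then

$$
\bar\sigma_t/\sigma_t\to1,\qquad \bar\sigma_{t+1}=\bar\sigma_t\,e^{\eta_t(v_t-1)/2}. \tag{2}
$$

**Proof of Proposition 1.** Suppose $L$ is continuous and positive at $z_0$, and let $(\mu,\sigma)\to(z_0,0)$. Dominated convergence gives

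$$
v\to\mathbb E\,\frac{\sum_i\epsilon_i^2e^{\epsilon_i^2/2}}{\sum_ie^{\epsilon_i^2/2}}>\mathbb E\,\frac1K\sum_i\epsilon_i^2=1 .
$$

The inequality holds because the weights increase strictly with $\epsilon_i^2$. On a path collapsing to $z_0$, the sequence $\bar\sigma_t$ would eventually increase. By (2), this contradicts $\sigma_t\to0$. ∎

Now set

$$
u=\mu/\sigma,\qquad y_i=z_i/\sigma=u+\epsilon_i,\qquad D=ub+u^2(1-v)/2 .
$$

The dynamics have a *funnel* with parameters $a\in(0,1/2]$, $\delta>0$ and $\sigma_*>0$ if, for all $\sigma\le\sigma_*$,

$$
v\le1-\delta\ \text{ when }|u|\le a,\qquad D\le0\ \text{ when }a/2\le|u|\le a .
$$

**Lemma 1.** *Suppose (1), with any reweighting rule, has a funnel. If $|u_0|\le a/2$ and $\sigma_0\le\sigma_*/2$, then with probability at least $1-C_Ka^{-2}\sum_t\eta_t^2$,*

$$
|u_t|\le a\quad\text{and}\quad\sigma_t\le2\sigma_0\exp\Big(-\frac\delta2\sum_{k<t}\eta_k\Big)\qquad\text{for all }t .
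$$

*Moreover, collapse to $0$ has positive probability for every initialization and schedule.*

*Proof.* Let $\tau$ be the first time that $|u_t|>a$ or $\sigma_t>\sigma_*$. We have

$$
u_{t+1}=(u_t+\eta_tB_t)\,e^{-\eta_t(V_t-1)/2}.
$$

The exponential is at most $e^{1/2}$. For $t<\tau$, the first two derivatives of the right side in $\eta_t\in[0,1]$ are therefore bounded by a polynomial in $\sum_i\epsilon_i^2$.

Let $\Psi(u)=(|u|-a/2)_+^2$. Its derivative is Lipschitz, vanishes for $|u|\le a/2$, and otherwise has the sign of $u$. For $t<\tau$, Taylor's theorem gives

$$
\mathbb E_t\Psi(u_{t+1})\le\Psi(u_t)+\eta_t\Psi'(u_t)\big(b_t+u_t(1-v_t)/2\big)+C_K\eta_t^2\le\Psi(u_t)+C_K\eta_t^2 .
$$

By optional stopping, $\mathbb P(\tau<\infty,\ |u_\tau|>a)\le C_Ka^{-2}\sum_t\eta_t^2$. By Doob's inequality, $\mathbb P(\sup_t|N_t|>\log2)\le C_K\sum_t\eta_t^2$. Outside these two events, the stated bound on $\sigma_t$ holds for all $t\le\tau$, which forces $\tau=\infty$.

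For the last claim, suppose all noises equal $-\mu_0/(\eta_0\sigma_0)$ at step $0$ and equal $0$ at steps $1,\dots,n-1$. Whatever the weights, $\mu_n=0$, and $\sigma_n\to0$ as $n\to\infty$. Choose $n$ with $\sigma_n<\sigma_*/2$ and $C_Ka^{-2}\sum_{t\ge n}\eta_t^2<1$. Noises close enough to these values give $|u_n|<a/2$ and $\sigma_n<\sigma_*/2$, again whatever the weights. This event has positive probability, and the first claim applies from time $n$. ∎

A *label rule* draws labels $\ell_1,\dots,\ell_K$ independently of the noises. It gives all weight to the index $I$ that minimizes $(\ell_i,|y_i|)$ lexicographically. We require that, with probability at least $1/3$, two or more particles share the smallest label. The values $(b,v)$ of a label rule are continuous in $u$.

**Lemma 2.** *Let $|u|\le1/2$. Suppose $b$ and $v$ are each within $10^{-3}$ of their values under some label rule. Then $v\le19/20$, and $D\le0$ if $|u|\ge1/4$.*

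*Proof.* The density of $|y_i|$ is $f(r)=2\varphi(r)e^{-u^2/2}\cosh(ru)$. Let $F$ be its distribution function. Direct integration gives

$$
\int_{|u+\epsilon|\le r}\epsilon\,\varphi(\epsilon)\,d\epsilon=-f(r)\tanh(ru),\qquad
\int_{|u+\epsilon|\le r}(1-\epsilon^2)\varphi(\epsilon)\,d\epsilon=f(r)\big(r-u\tanh(ru)\big).
$$

Suppose the selected noise has density $\varphi(\epsilon)h(|u+\epsilon|)$, where $h$ is smooth and nonincreasing. Put $\nu(dr)=-h'(r)f(r)\,dr$ and $m_k=\int r^k\,d\nu$. By Fubini's theorem,

$$
b=-\int\tanh(ru)\,d\nu,\qquad 1-v=\int\big(r-u\tanh(ru)\big)\,d\nu .
$$

Since $\max(0,\ u^2r-u^4r^3/3)\le u\tanh(ru)\le u^2r$, we obtain

$$
1-v\ge\tfrac34m_1,\qquad D\le-\tfrac12u^2m_1+\tfrac13u^4m_3 . \tag{3}
$$

Selecting the nearest of $n\ge2$ particles corresponds to $h=n(1-F)^{n-1}$. Then $\nu$ has density $n(n-1)(1-F)^{n-2}f^2$. Because $e^{-r^2/8}\cosh(ru)$ is nonincreasing, this density is $e^{-3r^2/4}$ times a nonincreasing function. Hence

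$$
\frac{m_3}{m_1}\le\frac{\int_0^\infty r^3e^{-3r^2/4}\,dr}{\int_0^\infty re^{-3r^2/4}\,dr}=\frac43 .
$$

Let $Q$ be the second smallest of $|y_1|,\dots,|y_n|$. Its density is $n(n-1)F(1-F)^{n-2}f$, so $m_1=\mathbb E[Qf(Q)/F(Q)]$. As $f$ is nonincreasing,

$$
rf(r)/F(r)\ge f(r)/f(0)\ge e^{-r^2/2}.
$$

Also $\mathbb EQ^2\le\mathbb E(y_1^2+y_2^2)\le5/2$. Jensen's inequality gives $m_1\ge e^{-5/4}>1/4$. Thus (3) yields $1-v\ge3/16$ and $D\le-u^2/12$ for every $n\ge2$. For $n=1$, both quantities are zero.

Conditioning on the labels, every label rule has $1-v\ge1/16$ and $D\le-u^2/36$. The perturbation changes $v$ and $D$ by at most $10^{-3}$. This is less than both $1/16-1/20$ and $1/576$. ∎

**Lemma 3.** *Let $y\sim\mathcal N(u,1)$, with $u\to u_*$ and $\Omega\to\infty$. Then $(y,\ \Omega/y\bmod1)$ converges in law to $\mathcal N(u_*,1)\otimes\mathrm{Unif}[0,1]$.*

*Proof.* The law of $y$ converges in total variation, so we may take $u=u_*$. For bounded continuous $\psi$ and integer $k\ne0$, the Riemann–Lebesgue lemma in the variable $1/y$ gives $\mathbb E[\psi(y)e^{2\pi ik\Omega/y}]\to0$. ∎

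Finally, $|B|$ and $V$ are bounded by $1+\sum_i\epsilon_i^2$. Their convergence in law therefore implies convergence of $b$ and $v$.

## B THE SMOOTH EXAMPLE

**Proof of Proposition 2.**

*Construction.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define the smooth staircase

$$
A(\theta)=\sum_{j\ge1}\big(j^6-(j-1)^6\big)\,\chi\big(j(\theta-j)\big).
$$

It equals $j^6$ on $[j,\ j+1-\frac1{j+1}]$, and each of its derivatives grows at most polynomially. For $0<|z|\le1/4$, put $s=\log(1/|z|)$ and

$$
G(z)=\exp\Big\{s^2-A\big(\sqrt s+\sin^2(1/z)\big)\Big\}. \tag{4}
$$

Set $G(0)=0$, and extend $G$ to a bounded even function that is smooth and positive away from $0$.

Since $\log G\le s^2-(\sqrt s-1)^6$, we have $G(z)=O(|z|^n)$ for every $n$. Each derivative of $\log G$ is bounded near $0$ by a power of $1/|z|$. Every derivative of $G$ thus tends to $0$ at the origin, and $G$ is $C^\infty$.

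*The limit is a label rule.* Consider the likelihood $G(\rho z)$, where $\rho>0$. We claim that for each $K$ there is $\tau_K>0$ with the following property. If $|u|\le1/2$, $\sigma\le2$ and $\rho\sigma\le\tau_K$, then $b$ and $v$ are within $5\cdot10^{-4}$ of their values under some label rule.

If not, take a violating sequence with $\rho\sigma\to0$. Put $S=\log(1/(\rho\sigma))$ and $j=\lfloor\sqrt S\rfloor$. Along a subsequence, $u$ converges and $\sqrt S-j\to\alpha\in[0,1]$. By Lemma 3 and Skorokhod's representation, we may assume that almost surely each $y_i$ converges and $\sin^2(1/(\rho\sigma y_i))\to U_i$. The $U_i$ are i.i.d., continuously distributed on $(0,1)$, and independent of the limiting noises.

Particle $i$ has $s_i=S-\log|y_i|$, so $\sqrt{s_i}-j\to\alpha$. Let $\ell_i=\lfloor\alpha+U_i\rfloor\in\{0,1\}$. Almost surely $\alpha+U_i$ is not an integer, so the staircase in (4) eventually equals $(j+\ell_i)^6$. Up to a term common to all particles,

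$$
\log r_i=-(j+\ell_i)^6-2S\log|y_i|+O(1).
$$

Now $(j+1)^6-j^6\sim6S^{5/2}$, which dominates $S$. Hence all gaps between log weights diverge, and decreasing weight eventually corresponds to increasing $(\ell_i,|y_i|)$ in lexicographic order.

Let $p=\mathbb P(\ell_i=0)$. The smallest label is held by a single particle with probability

$$
Kp(1-p)^{K-1}\le(1-1/K)^{K-1}\le1/2 . \tag{5}
$$

The limit is therefore a label rule. This contradiction proves the claim.

*Matching the moments.* Take $\rho=\frac12\min_{2\le K\le K_0}\tau_K$. Let $\psi\ge0$ be a smooth even bump supported within distance $\varepsilon<1/4$ of $\pm z_*$. Choose $z_*=1/2$ if $\int(z^2-1)\varphi(z)G(\rho z)\,dz>0$, and $z_*=2$ otherwise. Scale $\psi$, by zero if necessary, so that

$$
L(z)=G(\rho z)+\psi(z)
$$

satisfies $\int(z^2-1)\varphi L=0$. The posterior then has mean $0$ and variance $1$.

For $|u|\le1/2$ and $|z|\ge1/4$, the encoder density is $|z|^{-1}|y|\varphi(y-u)\le C$, where $y=z/\sigma$. Some particle therefore hits the bump with probability at most $CK\varepsilon$. By Cauchy–Schwarz, the bump changes $b$ and $v$ by at most $C_K\sqrt\varepsilon$. Choose $\varepsilon$ so that this is at most $5\cdot10^{-4}$ for all $K\le K_0$.

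For these $K$, Lemma 2 gives a funnel with $(a,\delta,\sigma_*)=(1/2,\ 1/20,\ 2)$. For any other $K$, the chance of hitting the bump tends to zero with $\sigma$, uniformly in $|u|\le1/2$. There is then a funnel with a smaller $\sigma_*$. Lemma 1 gives (a) and (b). ∎

**Proof of Proposition 3.** Let $\sigma\to0$ along a subsequence as above. The limiting rule assigns the weights $\omega_1,\dots,\omega_K$ in lexicographic order of $(\ell_i,|y_i|)$.

Condition on the labels and on $F(|y_1|)=\theta$. The rank of particle $1$ is a constant plus a $\mathrm{Binomial}(n-1,\theta)$ variable, where $n$ is the size of its label class. A noise drawn according to the weights therefore has density $\varphi(\epsilon)H(F(|u+\epsilon|))$. Here $H$ is a mixture of finitely many nonincreasing polynomials that depend only on $\omega$.

All labels agree with probability at least $2^{1-K}$. The corresponding polynomial is nonconstant because $\omega_1>\omega_K$. In (3) we thus have $m_1\ge c_\omega>0$ and $m_3\le C_\omega$, uniformly in $\alpha$ and in $|u|\le1/2$.

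For small enough $a$, every subsequential limit with $|u|\le a$ satisfies $v\le1-3c_\omega/4$ and $D\le-c_\omega u^2/4$. Compactness gives a funnel with $\delta=c_\omega/2$, and Lemma 1 applies. ∎

**SMC-Wake on this example.** With fixed temperatures, an SMC run returns an evidence estimate $\hat C$ and weighted particles such that

$$
\mathbb E\Big[\hat C\sum_kw^kf(z^k)\Big]=p(x)\,\mathbb E_\gamma f
$$

for every integrable $f$ (Del Moral, 2004, Proposition 7.4.1; McNamara et al., 2024, Appendix D). By the strong law, the first two moments of the evidence-weighted pool tend to $0$ and $1$ almost surely.

The update for $\mu_t$ is a convex combination with the pooled mean, so $\mu_t\to0$. The increment of $\log\sigma_t$ is then $\frac{\eta_t}2(c_t/\sigma_t^2-1)$ with $c_t\to1$. The scale decreases only when $\sigma_t^2>c_t$, and by a factor of at most $e^{1/2}$, so it is bounded away from zero. The increments are thus $O(\eta_t)$ and tend to zero. Outside any neighborhood of $\sigma=1$, they eventually point toward $1$ and have size at least a constant times $\eta_t$. Hence $\sigma_t\to1$.

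## C THE LOWER BOUND ON THE NUMBER OF PARTICLES

**Proof of Proposition 4(a).** We confine periodic tracks to a set that a bounded number of particles hit on average.

*Construction.* Let $\lambda\ge10$ and $T\ge2$ be absolute constants, chosen below. Put

$$
R=\sqrt{\log K},\qquad m=\min(\lambda,K),\qquad\xi=e^{-2T^2},\qquad\beta=\xi^2/(KR^3).
$$

For $s\in\mathbb R$ and $X\in[0,K)$, define

$$
g(s,X)=\begin{cases}\exp\big\{T\big(s-T\lfloor s/T+X/m\rfloor\big)\big\},&X<m,\\[2pt] \xi e^{-X/2},&X\ge m.\end{cases}
$$

This function has period $T$ in $s$, and its first branch lies in $[e^{-T^2},e^{T^2}]$. In particular, $g\ge\xi e^{-X/2}$ everywhere. With $\{\cdot\}$ denoting the fractional part, let

$$
L(z)=\beta+g\big(\log(1/|z|),\ K\{1/z\}\big),\qquad L(0)=\beta .
$$

Then $\sup L/\inf L\le1+e^{5T^2}KR^3\le C_0K(\log K)^{3/2}$.

*The limiting model.* Let $\sigma\to0$ with $|u|\le1/2$. Along a subsequence, $u$ converges and $\log(1/\sigma)\bmod T\to\alpha\in[0,T]$. Since $g$ is continuous almost everywhere, Lemma 3 shows that $(b,v)$ converges to its value under the unnormalized weights $a_i+\tilde a_i$, where

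$$
a_i=g(\alpha-\log|y_i|,\ X_i)\,e^{\epsilon_i^2/2},\qquad\tilde a_i=\beta e^{\epsilon_i^2/2}.
$$

The $X_i$ are i.i.d. uniform on $[0,K)$ and independent of the noises.

Call $i$ *marked* if $X_i<m$. Give marked particles the label $\ell_i=\lfloor\alpha/T+X_i/m\rfloor\in\{0,1\}$, and give the others the label $2$. If the smallest label is unshared, then exactly one particle has label $0$ or exactly one is marked. By (5), this has probability at most $1/2+\lambda e^{-\lambda/2}<2/3$. These labels therefore define a label rule, with selected index $I$.

Write $Z=\sum_i(a_i+\tilde a_i)$, $w_i=(a_i+\tilde a_i)/Z$ and $\hat w_i=a_i/\sum_ja_j$. We will bound

$$
\Delta=\mathbb E\sum_i\big|w_i-1_{\{i=I\}}\big|(1+\epsilon_i^2),
$$

which dominates the errors in both $b$ and $v$. Below, $o(1)$ refers to $T\to\infty$ with $\lambda$ fixed, uniformly in $K$, $\alpha$ and $u$.

*Step 1: the floor is negligible.* Let $X_*=\min_iX_i$. Then $\sum_ja_j\ge\xi e^{-X_*/2}$. Also $\mathbb P(X_*>\theta)\le e^{-\theta}$, so $\mathbb Ee^{X_*/2}\le2$. Splitting at $|\epsilon_i|=TR$ gives

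$$
\begin{aligned}
\Delta_1:=\mathbb E\sum_i\frac{\tilde a_i}Z(1+\epsilon_i^2)
&\le\frac{2K\beta}\xi\int_{-TR}^{TR}(1+\epsilon^2)\,d\epsilon+K\,\mathbb E\big[1+\epsilon_1^2;\ |\epsilon_1|>TR\big]\\
&\le C\xi T^3+CK^{1-T^2/4}=o(1).
\end{aligned}
$$

*Step 2: a moment bound.* We claim that

$$
\mathbb E\sum_i\big(\hat w_i+1_{\{i=I\}}\big)(1+\epsilon_i^2)^2\le C\lambda . \tag{6}
$$

The marked $\hat w_i$ contribute at most $6\lambda$. For unmarked $i$,

$$
\hat w_i\le\sqrt{\hat w_i}\le e^{(X_*-X_i)/4}e^{\epsilon_i^2/4}.
$$

We have $\mathbb Ee^{-X_i/4}\le4/K$. Moreover, $X_*\le\min_{j\ne i}X_j$, and this minimum is independent of $X_i$ with tail at most $e^{-\theta/2}$. Thus $\sum_i\mathbb Ee^{(X_*-X_i)/4}\le8$, and the unmarked $\hat w_i$ contribute at most $C$.

Finally, $|y_I|\le|y_j|$, where $j$ is the first index with the smallest label. This $j$ is independent of the noises, so the indicator contributes at most $C$. This proves (6).

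*Step 3: particle $I$ dominates.* With probability at least $1-e^{-\lambda}-o(1)$, all of the following hold:

- Some particle is marked.
- Every marked $i$ has $\big|\log|y_i|\big|\le\sqrt T$ and $|\epsilon_i|\le T^{1/8}$.
- For every marked $i$, the number $\alpha/T+X_i/m$ is more than $T^{-1/2}$ from every integer.
- Distinct marked $i,j$ have $\big|\log|y_i|-\log|y_j|\big|\ge T^{-1/2}$.

This follows from a union bound. The expected numbers of marked particles and marked pairs are at most $\lambda$ and $\lambda^2$, and $\log|y_i|$ has a uniformly bounded density.

On this event, each marked particle satisfies

$$
\log a_i=T\alpha-T^2\ell_i-T\log|y_i|+\epsilon_i^2/2 .
$$

For large $T$, every marked $i\ne I$ therefore has $\hat w_i\le e^{-\sqrt T/2}$. Since $a_I\ge e^{-T^2}$, every unmarked $i$ has $\hat w_i\le\sqrt{\hat w_i}\le e^{-T^2/2}e^{-X_i/4}e^{\epsilon_i^2/4}$. Summing gives

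$$
\mathbb E(1-\hat w_I)\le e^{-\lambda}+o(1).
$$

*Step 4: conclusion.* Let $d_i=|a_i/Z-1_{\{i=I\}}|$. Then $d_i\le\hat w_i+1_{\{i=I\}}$ and

$$
\mathbb E\sum_id_i\le\Delta_1+2\,\mathbb E(1-\hat w_I).
$$

Cauchy–Schwarz and (6) give

$$
\Delta\le\Delta_1+\sqrt{C\lambda\,\big(e^{-\lambda}+o(1)\big)} .
$$

Choose $\lambda$ and then $T$ so that $\Delta\le5\cdot10^{-4}$ for all $K$, $\alpha$ and $u$. By compactness, for each $K$ the hypothesis of Lemma 2 holds for all $|u|\le1/2$ once $\sigma$ is small. There is thus a funnel, and Lemma 1 applies. ∎

## D THE UPPER BOUND ON THE NUMBER OF PARTICLES

For a closed interval $J$, let $nJ$ be the concentric interval $n$ times as long. Call $J$ *isolated* if

$$
\gamma(J)>0\quad\text{and}\quad\gamma(50J\setminus J)\le\tfrac12\gamma(J).
$$

We first show that a narrow encoder can avoid expanding only on an isolated interval. We then show that a bounded density admits no infinite chain of such intervals.

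**Lemma 4.** *There is $c_0>0$ with the following property. Let $L\in\mathcal L_\kappa$ with $\kappa\le c_0K(\log K)^{3/2}$, and fix $z_0$. For all $(\mu,\sigma)$ close enough to $(z_0,0)$, if $v\le2$ then $J=[\mu-4\sigma,\mu+4\sigma]$ is isolated.*

*Proof.* Normalize so that $1\le L\le\kappa$, and let $R=\sqrt{\log K}$. Since $\kappa\ge1$, a small enough $c_0$ forces $R\ge400$. Put

$$
g(\epsilon)=2L(\mu+\sigma\epsilon)\varphi(\mu+\sigma\epsilon)/\varphi(z_0),\qquad M=\int_{|\epsilon|\le200}g .
$$

The weights are proportional to $g(\epsilon_i)/\varphi(\epsilon_i)$. Near $(z_0,0)$ we have $1\le g\le3\kappa$ on $[-R,R]$.

Suppose $J$ is not isolated. Then $\int_{4<|\epsilon|\le200}g>M/3$, so $\int_{|\epsilon|\le200}(\epsilon^2-4)g\ge M$. Define

$$
Y=\frac1K\sum_i\frac{g(\epsilon_i)(\epsilon_i^2-4)}{\varphi(\epsilon_i)}1_{\{|\epsilon_i|\le200\}},\qquad
Y'=\frac1K\sum_i\frac{\epsilon_i^2-4}{\varphi(\epsilon_i)}1_{\{200<|\epsilon_i|\le R\}} .
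$$

If $Y+Y'>0$, then $V>4$. We have $\mathbb EY\ge M$ and $\mathbb EY'\ge R^3/2$. With $C_1=3\cdot200^4/\varphi(200)$,

$$
\operatorname{Var}Y\le\frac{C_1\kappa M}K\le C_1c_0R^3M,\qquad
\operatorname{Var}Y'\le\frac{2R^5}{K\varphi(R)}=\frac{2\sqrt{2\pi}\,R^5}{\sqrt K}.
$$

Since $(M+R^3/2)^2\ge\max(2MR^3,\ R^6/4)$, Chebyshev's inequality gives

$$
\mathbb P(Y+Y'\le0)\le\frac{2\operatorname{Var}Y+2\operatorname{Var}Y'}{(M+R^3/2)^2}\le C_1c_0+\frac{16\sqrt{2\pi}}{R\sqrt K}.
$$

This is less than $1/2$ if $c_0\le1/(4C_1)$. Hence $v>2$. ∎

**Lemma 5.** *If $\gamma$ is a bounded probability density, there is no infinite sequence of isolated intervals with $J_k\subset9J_{k+1}$ and $J_k\not\subset8J_{k+1}$ for all $k$.*

*Proof.* Suppose there is one. Let $J_k$ have center $c_k$ and radius $\rho_k$. Then

$$
8\rho_{k+1}<|c_k-c_{k+1}|+\rho_k\le9\rho_{k+1}. \tag{7}
$$

Split the sequence into maximal *runs* in which consecutive intervals intersect.

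Within a run, (7) gives $\rho_{k+1}<\rho_k/3$. Isolation gives $\gamma(J_k)\le\frac32\gamma(J_{k+1})$. The average density on $J_k$ thus at least doubles at each step, so every run is finite.

Let $J_p,\dots,J_k$ be a run. Let $J'=J_{k+1}$, with center $c'$ and radius $\rho'$. We show that $\gamma(J')\ge2\gamma(J_p)$. The masses at the starts of successive runs then double indefinitely, which is impossible.

For $p\le j\le k$, the geometric decay of the radii gives $J_k\subset2J_j$. By (7), $J_k$ contains a point whose distance from $c'$ lies in $(8\rho',9\rho']$. Therefore

$$
8\rho'-2\rho_j<|c_j-c'|\le9\rho'+2\rho_j . \tag{8}
$$

Take the smallest $j\in[p,k]$ with $J_j\cap J'=\emptyset$ and $\rho_j\le9\rho'$. Such an index exists because $j=k$ qualifies. By (8), $J_j\subset36J'$, so $\gamma(J_j)\le\frac12\gamma(J')$. It remains to show that $j=p$.

If $j>p$, then either $\rho_{j-1}>9\rho'$ or $J_{j-1}$ meets $J'$. In the second case, (8) gives $\rho_{j-1}>7\rho'/3$. In both cases, (7) gives $\rho_j\ge\rho_{j-1}/9>\rho'/4$. By (8) again, $J'\subset42J_j$, so $\gamma(J')\le\frac12\gamma(J_j)$. The two mass inequalities are incompatible. ∎

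**Proof of Proposition 4(b).** Consider a collapsing path on which $N_t$ converges. Let $J(t)=[\mu_t-4\sigma_t,\mu_t+4\sigma_t]$, and call $t$ *tight* if $v_t\le2$. By (2), there are infinitely many tight times. By Lemma 4, $J(t)$ is isolated at all sufficiently late tight times.

We claim that sufficiently late consecutive tight times $n<n'$ satisfy

$$
8J(n)\subset9J(n'). \tag{9}
$$

For $n<t<n'$ we have $v_t>2$. By (2), $\bar\sigma_t$ then increases on $[n+1,n']$, and

$$
\tfrac12\eta_t\bar\sigma_t(1+v_t)\le\tfrac32\eta_t\bar\sigma_t(v_t-1)\le3(\bar\sigma_{t+1}-\bar\sigma_t).
$$

Since $|B_t|\le(1+V_t)/2$, as $n\to\infty$ we get

$$
\begin{aligned}
|\mu_{n'}-\mu_{n+1}|&\le(1+o(1))\sum_{n<t<n'}\bar\sigma_t\Big[\tfrac12\eta_t(1+v_t)+N_{t+1}-N_t\Big]\\
&\le3(\bar\sigma_{n'}-\bar\sigma_{n+1})+o(\bar\sigma_{n'}).
\end{aligned}
$$

Here summation by parts bounds the martingale terms by $\bar\sigma_{n'}\max_{n<t\le n'}|N_{n'}-N_t|=o(\bar\sigma_{n'})$.

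Also $\eta_n(1+V_n)\to0$. The single step at time $n$ therefore changes $\mu$ by $o(\sigma_n)$ and $\sigma$ by a factor $1+o(1)$. It follows that

$$
|\mu_{n'}-\mu_n|+32\sigma_n\le3(\bar\sigma_{n'}-\bar\sigma_{n+1})+32\bar\sigma_{n+1}+o(\bar\sigma_{n'})\le(32+o(1))\,\sigma_{n'} .
$$

This is eventually at most $36\sigma_{n'}$, which proves (9).

Let $J_0$ be the interval at a sufficiently late tight time. Given $J_k$, let $J_{k+1}=J(n')$, where $n'$ is the first later tight time with $J_k\not\subset8J(n')$. Such a time exists because $\sigma_t\to0$. At the preceding tight time $n$ we have $J_k\subset8J(n)$, so (9) gives $J_k\subset9J_{k+1}$. Since $\gamma\le\kappa\varphi$ is bounded, this sequence contradicts Lemma 5. ∎
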